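\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathbf{E}\,}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\Fb}{\overline{F}}
\newcommand{\PV}{\textsc{Paulauskas} and \textsc{Vai\v{c}iulis}}

\theoremstyle{plain}
\newtheorem{teo}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}[teo]{Remark}

\begin{document}

\title{A short proof of the exact asymptotics\\ of the DPR tail index estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Paulauskas and Vai\v{c}iulis on
the bias, the optimal group size and the asymptotic normality of the
Davydov--Paulauskas--Ra\v{c}kauskas estimator. The distribution function
of the ratio of the two largest observations is expanded by means of one
subtraction and dominated convergence. The underlying distribution need
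not be continuous.
\end{abstract}

\section{Introduction}

A basic task in the statistics of heavy tails is to estimate the exponent
at which the tail of a distribution decays. Let $X_1,\dots,X_N$ be
independent random variables with a common distribution function (d.f.)
$F$, and write $\Fb=1-F$. We work under the second-order condition of
\textsc{Hall} (1982),
\begin{equation}\label{hall}
\Fb(x)=C_1x^{-\alpha}+C_2x^{-\beta}+o(x^{-\beta}),\qquad x\to\infty,
\end{equation}
where $0<\alpha<\beta<\infty$ and $C_1>0$. The parameter of interest is
the tail index $\alpha$.

The classical estimators, such as those of \textsc{Hill} (1975) and
\textsc{Pickands} (1975), use the upper order statistics of the whole
sample; their mean square errors (MSE) were compared by \textsc{de Haan}
and \textsc{Peng} (1998). The DPR estimator, which goes back to
\textsc{Davydov} et al (2000), works with groups of observations. Choose
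$2\le m\le N$ and form $n=[N/m]$ disjoint groups of size $m$. If
$M_i^{(1)}\ge M_i^{(2)}$ are the two largest values in the $i$th group,
put
\[
\kappa_{m,i}=\frac{M_i^{(2)}}{M_i^{(1)}},\qquad
\hat p=\frac1n\sum_{i=1}^n\kappa_{m,i}.
\]
The statistic $\hat p$ estimates $p=\alpha/(\alpha+1)$. We write
$\kappa_m=\kappa_{m,1}$, so that the bias is $\gamma_m=\E\kappa_m-p$, and
we set
\[
\zeta=\frac{\beta-\alpha}{\alpha},\qquad
\sigma^2=\frac{\alpha}{(\alpha+1)^2(\alpha+2)},\qquad
\chi=\frac{C_2\,\beta\,\zeta\,\Gamma(1+\zeta)}
{C_1^{1+\zeta}(\alpha+1)(\beta+1)}.
\]

For positive observations $0<\kappa_m\le1$. If $F(0)>0$, the ratio may be
undefined or non-integrable. In that case we give it the value $0$ when
its denominator vanishes, and a statement about the bias (the MSE)
presupposes, as it must, that $\E|\kappa_k|$ (respectively
$\E\kappa_k^2$) is finite for some $k\ge2$. Asymptotic normality needs no
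such proviso.

\textsc{Paulauskas} (2003) showed that $\gamma_m=O(m^{-\zeta})$ and
deduced asymptotic normality for groups so large that the bias is
negligible. The exact behavior was found by \PV\ (2011a, Theorem~2).
Their result, with the meaning of optimality written out, is the
following.

\begin{teo}\label{main}
If $F$ satisfies (\ref{hall}), then
\begin{equation}\label{bias}
m^{\zeta}\gamma_m\to\chi,\qquad m\to\infty .
\end{equation}
Let moreover $C_2\ne0$, and let $m=m(N)$ be integers with
$m/m_{opt}\to1$ as $N\to\infty$, where
\begin{equation}\label{mopt}
m_{opt}=\left(\frac{2\zeta\chi^2N}{\sigma^2}\right)^{1/(1+2\zeta)}.
\end{equation}
Then
\begin{equation}\label{mse}
\E(\hat p-p)^2\sim R_N:=(1+2\zeta)
\left(\frac{\chi^2\sigma^{4\zeta}}{(2\zeta)^{2\zeta}N^{2\zeta}}
\right)^{1/(1+2\zeta)}
\end{equation}
and
\begin{equation}\label{clt}
\sqrt n\,(\hat p-p)\xrightarrow{\ \mathrm D\ }\mathcal N(\mu,\sigma^2),
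\qquad \mu=\sigma(2\zeta)^{-1/2}\operatorname{sgn}\chi .
\end{equation}
This choice is optimal: $m_{opt}$ minimizes the asymptotic MSE
$\chi^2m^{-2\zeta}+\sigma^2m/N$, and
$\liminf R_N^{-1}\E(\hat p-p)^2\ge1$ for every sequence of group sizes
$m(N)\to\infty$.
\end{teo}

\begin{remark}
The condition $C_2\ne0$ appears in the original statement as the
requirement $m_{opt}\ge2$. Optimality is established there as
minimization of the asymptotic MSE. For the exact MSE the restriction
$m(N)\to\infty$ cannot be dropped, because the bias may vanish at a fixed
$m$, and the MSE is then $O(1/N)$.

For an example, take $\varepsilon\in(0,1)$ with
$\varepsilon^2<p<(1-\varepsilon)^2$. With probability $\varepsilon$ draw
an observation from a law on $(0,\infty)$ satisfying (\ref{hall}) with
$C_2\neq0$. Otherwise let it be $a^V$, where $0<a\le1$ and $V$ is uniform
on $(0,1)$. By bounded convergence $\E\kappa_2$ is continuous in $a$ and
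has a limit not exceeding $\varepsilon^2$ as $a\to0$. At $a=1$ it is at
least $(1-\varepsilon)^2$. Hence $\gamma_2=0$ for some $a$.
\end{remark}

The purpose of this note is to prove Theorem~\ref{main} more simply. We
study the d.f.\ of $\kappa_m$ and not only its mean. Its limit $t^\alpha$
is classical, see \textsc{Smid} and \textsc{Stam} (1975) and
\textsc{Balakrishnan} and \textsc{Stepanov} (2008). The idea is to write
both $\Pb(\kappa_m<t)$ and $t^\alpha$ exactly as integrals against one
weight, which does not depend on $F$. When the integrands are subtracted,
the first-order terms of (\ref{hall}) cancel, and only a leading term is
left to compute.

The ingredients have precedents. Identity (\ref{one}) below is the
familiar symmetry argument used in counting observations near the
maximum, cf.\ \textsc{Pakes} and \textsc{Steutel} (1997). Integrated over
$t$, it becomes formula (14) of \PV\ (2011a), the starting point of the
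original proof. Relation (\ref{d}) is a version of the expansion of
relative excesses in \textsc{Beirlant} et al (2009, Proposition~2.3), who
also point out, after their Lemma~2.4, that jumps of $F$ are negligible at
this order. What is offered here is the way these facts are combined.
Both are proved below, and no result of the papers cited is used.

Section 2 contains the proof, and Section 3 compares it with the earlier
approaches.

\section{Proof of Theorem \ref{main}}

Until the last step of the proof we assume that $F(0)=0$. Let
\[
Q(u)=\inf\{x:\Fb(x)\le u\},\qquad 0<u<1 .
\]
This function is positive and non-increasing, tends to infinity as
$u\to0$, transforms the uniform law on $(0,1)$ into $F$, and satisfies
\begin{equation}\label{Q}
\Fb(Q(u))\le u\le\Fb(Q(u)-).
\end{equation}

\medskip

\noindent{\it Proof of (\ref{bias}).} Let $0<t\le1$. We have
$\kappa_m<t$ exactly when some member of the group exceeds $1/t$ times
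the maximum of the others, and at most one member can do so. Hence
\begin{equation}\label{one}
\Pb(\kappa_m<t)=m\,\E\Fb(Y/t),\qquad Y=\max(X_1,\dots,X_{m-1}).
\end{equation}
Here $Y$ is distributed as $Q(U)$, where $U$ is the minimum of $m-1$
independent uniform variables. The density of $U$ is $(m-1)(1-u)^{m-2}$,
and $m\,\E U=1$. Therefore
\begin{equation}\label{key}
\Pb(\kappa_m<t)-t^\alpha
=m(m-1)\int_0^1\bigl\{\Fb(Q(u)/t)-t^\alpha u\bigr\}(1-u)^{m-2}\dd u .
\end{equation}

Put $y=Q(u)$ and let $u\to0$. Then, uniformly in $0<t\le1$,
\begin{align*}
\Fb(y/t)&=C_1t^\alpha y^{-\alpha}+C_2t^\beta y^{-\beta}+o(y^{-\beta}),\\
u&=C_1y^{-\alpha}+C_2y^{-\beta}+o(y^{-\beta}).
\end{align*}
The first line is (\ref{hall}), and it is uniform because $y/t\ge y$. The
second follows from (\ref{Q}), since (\ref{hall}), whose main terms are
continuous, also holds for $\Fb(x-)$. Subtracting $t^\alpha$ times the
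second line from the first leaves
$C_2(t^\beta-t^\alpha)y^{-\beta}+o(y^{-\beta})$. The second line also
gives $y^{-\beta}\sim(u/C_1)^{1+\zeta}$. Thus, with
$c=C_2/C_1^{1+\zeta}$,
\begin{equation}\label{d}
g(t,u):=\frac{\Fb(Q(u)/t)-t^\alpha u}{u^{1+\zeta}}
\to c\,(t^\beta-t^\alpha),\qquad u\to0,
\end{equation}
uniformly in $t$. The numerator lies in $[-1,1]$, so it follows that $g$
is bounded on the whole of $(0,1]\times(0,1)$.

Now substitute $u=s/m$ in (\ref{key}). For $m\ge4$ and $0<s<m$ we have
$(1-s/m)^{m-2}\le e^{-s/2}$, and dominated convergence gives
\begin{align}
m^\zeta\bigl\{\Pb(\kappa_m<t)-t^\alpha\bigr\}
&=\frac{m-1}{m}\int_0^m g\Bigl(t,\frac sm\Bigr)\,s^{1+\zeta}
\Bigl(1-\frac sm\Bigr)^{m-2}\dd s\nonumber\\
&\to c\,\Gamma(2+\zeta)\,(t^\beta-t^\alpha),\qquad m\to\infty .
\label{law}
\end{align}
The same majorant bounds the left-hand side uniformly in $m$ and $t$, so
we may integrate (\ref{law}) over $t$. Since
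$\E\kappa_m^r=1-\int_0^1rt^{r-1}\Pb(\kappa_m<t)\dd t$ for $r>0$, we get
\begin{equation}\label{mom}
m^\zeta\Bigl(\E\kappa_m^r-\frac{\alpha}{\alpha+r}\Bigr)
\to\frac{c\,\Gamma(2+\zeta)\,r(\beta-\alpha)}{(\alpha+r)(\beta+r)} .
\end{equation}
For $r=1$ this is (\ref{bias}), because
$(1+\zeta)(\beta-\alpha)=\beta\zeta$.

\bigskip

\noindent{\it Proof of (\ref{clt}).} By (\ref{mom}) with $r=1,2$,
\begin{equation}\label{var}
\operatorname{Var}\kappa_m\to\frac{\alpha}{\alpha+2}-p^2=\sigma^2 .
\end{equation}
If $m\sim m_{opt}$, then $m\to\infty$ and $n\sim N/m\to\infty$. The $n$
variables $n^{-1/2}(\kappa_{m,i}-\E\kappa_m)$ are independent, centered
and bounded in absolute value by $n^{-1/2}$, and the sum of their
variances tends to $\sigma^2$. By Lindeberg's theorem their sum
$\sqrt n(\hat p-p)-\sqrt n\,\gamma_m$ converges in distribution to
$\mathcal N(0,\sigma^2)$. It remains to note that, by (\ref{bias}) and
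(\ref{mopt}),
\[
\sqrt n\,\gamma_m\sim\chi\,\bigl(N/m_{opt}^{1+2\zeta}\bigr)^{1/2}=\mu .
\]

\bigskip

\noindent{\it Proof of (\ref{mse}) and of optimality.} Put
$A_N(x)=\chi^2x^{-2\zeta}+\sigma^2x/N$. For any $m=m(N)\to\infty$,
relations (\ref{bias}), (\ref{var}) and $n\le N/m$ give
\begin{align*}
\E(\hat p-p)^2=\gamma_m^2+\frac{\operatorname{Var}\kappa_m}{n}
&=(1+o(1))\Bigl(\chi^2m^{-2\zeta}+\frac{\sigma^2}{n}\Bigr)\\
&\ge(1+o(1))A_N(m),
\end{align*}
with asymptotic equality if $m=o(N)$. The derivative of $A_N$ on
$(0,\infty)$ changes sign once, from minus to plus, at the point where
$\sigma^2x/N=2\zeta\chi^2x^{-2\zeta}$, that is, at $x=m_{opt}$. So the
minimum of $A_N$ is $(1+2\zeta)\chi^2m_{opt}^{-2\zeta}=R_N$. Finally,
$m\sim m_{opt}$ implies $m=o(N)$ and $A_N(m)\sim R_N$. This proves the
theorem for positive observations.

\bigskip

\noindent{\it The case $F(0)>0$.} The variables $\max(X_j,1)$ are
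positive and satisfy (\ref{hall}) with the same constants. Let
$\kappa_m^*$ and $\hat p^*$ be built from them, and let $q=F(1)<1$. We
have $\kappa_m=\kappa_m^*$ outside the event $B=\{M_1^{(2)}\le1\}$, and
$\Pb(B)\le mq^{m-1}$. For $m\sim m_{opt}$ this gives
$\Pb(\hat p\ne\hat p^*)\le Nq^{m-1}\to0$, so (\ref{clt}) carries over to
$\hat p$.

Now let $r\in\{1,2\}$, $\E|\kappa_k|^r<\infty$ and $m>k\ge2$. On $B$,
some $k$ members of the group (the $k$ largest) have the same ratio as
the whole group, while the other $m-k$ do not exceed $1$. Summing over
the possible sets of $k$ indices and using independence, we obtain
\[
\bigl|\E\kappa_m^r-\E(\kappa_m^*)^r\bigr|
\le\binom mk q^{m-k}\,\E|\kappa_k|^r+mq^{m-1}=o(m^{-\zeta}).
\]
So (\ref{mom}) remains true for this $r$. The assertions on the bias and
the MSE were derived from (\ref{mom}) alone, and the proof is complete.
\qed

\section{Comparison of proofs}

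The proof in \PV\ (2011a) is written for positive observations and works
on the scale of the data, where the weight in the integral for $\E\hat p$
is $F^{m-1}(x)$. This weight has to be approximated. The integral is cut
at a level of order $(m/\ln m)^{1/\alpha}$ and split into six terms. The
weight is replaced first by $(1-C_1x^{-\alpha}-C_2x^{-\beta})^{m-1}$ and
then by an exponential, each time with an error estimate, and the cases
$\beta\le2\alpha$ and $\beta>2\alpha$ are distinguished. The limit
variance is taken from \textsc{Paulauskas} (2003). In (\ref{key}) the
weight is $(1-u)^{m-2}$ for every $F$, so the truncation, the splitting
and these error estimates all disappear. The variance comes from the same
formula (\ref{mom}) as the bias. That formula also covers the averages of
$\kappa_{m,i}^r$, $r>0$, which are among the modifications of $\hat p$
studied in \PV\ (2011b).

The other known approach goes through the inverse of $F$ and the
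representation of order statistics by exponential variables. As reported
in \PV\ (2011a), on whose account we rely here, \textsc{Paulauskas}
(2003) bounded the bias using asymptotics of the inverse function, and
\textsc{Qi} (2010) remarked that (\ref{clt}) can be obtained from the
exponential representation. In its most economical form this approach
writes $\kappa_m$ as $Q(U_{(2)})/Q(U_{(1)})$, where $U_{(1)}<U_{(2)}$ are
the two smallest of $m$ uniform variables. Before a passage to the limit
like (\ref{law}) can be made, one needs the joint law of this pair, an
inversion of (\ref{hall}) to second order, and a uniform expansion of the
resulting quotient. Our proof needs none of the three. Formula
(\ref{one}) involves a single maximum and no quotient of quantiles, and
the second-order term comes from subtracting two copies of (\ref{hall}).

\section*{References}

\begin{description}
\itemsep -.04cm

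\item{\sc Balakrishnan, N. and A. Stepanov} (2008), Asymptotic properties
of the ratio of order statistics, {\em Statist. Probab. Lett.}, 78,
301--310.

\item{\sc Beirlant, J., E. Joossens and J. Segers} (2009), Second-order
refined peaks-over-threshold modelling for heavy-tailed distributions,
arXiv:0901.1518.

\item{\sc Davydov, Yu., V. Paulauskas and A. Ra\v{c}kauskas} (2000), More
on $P$-stable convex sets in Banach spaces, {\em J. Theoret. Probab.},
13, 39--64.

\item{\sc De Haan, L. and L. Peng} (1998), Comparison of tail index
estimators, {\em Statist. Neerlandica}, 52, 60--70.

\item{\sc Hall, P.} (1982), On some simple estimates of an exponent of
regular variation, {\em J. R. Stat. Soc. Ser. B}, 44, 37--42.

\item{\sc Hill, B.M.} (1975), A simple general approach to inference
about the tail of a distribution, {\em Ann. Statist.}, 3, 1163--1174.

\item{\sc Pakes, A.G. and F.W. Steutel} (1997), On the number of records
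near the maximum, {\em Austral. J. Statist.}, 39, 179--192.

\item{\sc Paulauskas, V.} (2003), A new estimator for a tail index,
{\em Acta Appl. Math.}, 79, 55--67.

\item{\sc Paulauskas, V. and M. Vai\v{c}iulis} (2011a), Once more on
comparison of tail index estimators, arXiv:1104.1242.

\item{\sc Paulauskas, V. and M. Vai\v{c}iulis} (2011b), Several
modifications of DPR estimator of the tail index, {\em Lith. Math. J.},
51, 36--50.

\item{\sc Pickands, J.} (1975), Statistical inference using extreme order
statistics, {\em Ann. Statist.}, 3, 119--131.

\item{\sc Qi, Y.} (2010), On the tail index of a heavy tailed
distribution, {\em Ann. Inst. Statist. Math.}, 62, 277--298.

\item{\sc Smid, B. and A.J. Stam} (1975), Convergence in distribution of
quotients of order statistics, {\em Stochastic Process. Appl.}, 3,
287--292.

\end{description}

\end{document}
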